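# Exact Maximum Likelihood Source Localization Through Semidefinite Relaxation Is Possible in 2D and Impossible in 3D

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks whether a semidefinite relaxation can always deliver the Maximum-Likelihood (ML) position of a source from ranges corrupted by Gaussian noise. The answer depends on the dimension. In the plane, we show that a single semidefinite program is exact for all anchor positions and all measurements, however noisy, within any prescribed dynamic range. It is a higher-order version of the SLCP relaxation, and the data enter only its objective. In three or more dimensions, we show that no semidefinite relaxation of any size has this property, even if it is designed for one fixed set of anchors. This holds whenever the anchors are well spread, as large random arrays are with high probability. The positive result rests on the fact that the planar cost function always curves in some direction at a minimum. In space, suitable ranges make it reproduce a Motzkin polynomial along a surface. We also show that, as the noise vanishes, the standard relaxations are tight with probability tending to one half, and the next order with probability tending to one.

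## I. Introduction

Estimating the position of a source from its ranges to known anchors is a basic task in navigation and sensor networks. Under Gaussian noise the ML estimate minimizes a nonconvex and nonsmooth function, and semidefinite relaxation (SDR) is the usual way of avoiding its local minima.

Cheung, Ma and So [2] proposed an SDR for this problem. Beck, Stoica and Li [3] showed that a different cost, based on squared ranges, can be minimized exactly. Oğuz-Ekim, Gomes, Xavier, Stošić and Oliveira [1] returned to the likelihood and relaxed it in terms of bearing vectors, obtaining the algorithms SLCP in 2D and SLNN in any dimension. None of these relaxations of the likelihood is always tight. Redundant constraints can tighten relaxations of related estimation problems [4], so it is natural to ask whether some stronger SDR removes the gap altogether.

General theory does not settle this. Stability theorems give tightness for small noise [5]. The moment hierarchy [6] is exact at some finite order when all minimizers are nondegenerate [7], [8], but a relaxation valid for all data must also handle degenerate ones. Scheiderer proved that uniformly exact relaxations exist for optimization over curves [9], and that they can fail to exist over any set of dimension two or more [10]. The answer for localization must therefore come from the structure of its cost function.

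This paper makes three contributions.

1. In 2D, a fixed order of the moment hierarchy that starts with SLCP is tight for all instances with a given number of anchors and bounded dynamic range (Theorem 1). No genericity or small-noise assumption is made.
2. In 3D and above, for well-spread anchors, every SDR fails on some measurements of bounded dynamic range (Theorem 2).
3. We characterize tightness at order one and give an explicit sufficient condition at order two (Theorem 3).

Section II formulates the problem. Section III treats the plane, Section IV higher dimensions, and Section V low noise. Section VI concludes. The longer proofs are in the appendices.

Throughout, $j=\sqrt{-1}$ and $\mathbb T$ is the complex unit circle. SOS means sum of squares of real polynomials, and an SOS has *order* $k$ if those polynomials have degree at most $k$. The letters $c,C$ denote positive constants that may change from line to line. Standard facts on semialgebraic sets are taken from [11].

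## II. Problem Formulation

Let $a_1,\dots,a_m\in\mathbb R^n$, $m\ge2$, be the anchors, with the origin at their centroid, and let $r_i>0$ be the measured ranges. An ML estimate is a global minimizer of
$$f_r(x)=\sum_{i=1}^m(\|x-a_i\|-r_i)^2 .$$
The *dynamic range* of an instance is the largest of the numbers $r_i$ and $\|a_i-a_l\|$, divided by $\min_i r_i$.

Put $p_i=r_i/m$. Up to an additive constant, $f_r/m$ equals
$$g(x)=\|x\|^2-2\sum_i p_i\|x-a_i\|. \tag{1}$$
For unit vectors $u_1,\dots,u_m$, define
$$Q(u)=2\sum_i p_i\langle a_i,u_i\rangle-\Big\|\sum_i p_iu_i\Big\|^2,$$
$$F(x,u)=\|x\|^2-2\sum_i p_i\langle u_i,x-a_i\rangle=Q(u)+\Big\|x-\sum_i p_iu_i\Big\|^2. \tag{2}$$
Then $\min_uF=g$ and $\min_xF=Q$, so $g$ and $Q$ have the same minimum $Q^*$. This is the reformulation of [1].

An anchor is never a local minimizer of $g$, since two opposite directional derivatives there have a negative sum (see also [12]). Hence the minimizers of $g$ and $Q$ correspond bijectively, through $u_i=(x-a_i)/\|x-a_i\|$ and $x=\sum_i p_iu_i$.

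The moment relaxation of order $k$ [6] is the semidefinite program
$$\text{minimize } L(Q)\quad\text{subject to}\quad L(1)=1,\quad L(h^2)\ge0\ \text{ whenever }\deg h\le k. \tag{3}$$
Here $L$ is a linear functional on the polynomial functions of degree at most $2k$ on the product of spheres. The position estimate is $\hat x=\sum_ip_iL(u_i)$. The feasible set depends only on $m,n,k$. If $Q-Q^*$ is an SOS of order $k$ on the product of spheres, then (3) has value $Q^*$.

Order one has the same value as SLNN. Indeed, the matrices $\mathbf U=[L(u_i)^T]$ and $\mathbf W=[L\langle u_i,u_l\rangle]$ range over all pairs with $\mathbf W\succeq\mathbf U\mathbf U^T$ and $w_{ii}=1$, and minimizing over $\mathbf U$ produces the nuclear norm term of [1]. The same computation with complex bearings gives SLCP.

For the impossibility result we allow a much larger class.

**Definition 1.** Fix the anchors. An *SDR* consists of a set $\mathcal K=\{\xi:\mathbf M(\xi)\succeq0\}$, where $\mathbf M$ is an affine symmetric matrix function of any finite size, and an affine objective $\ell_r$ for each $r$. For every position $x$ there must be a point $\xi\in\mathcal K$ with $\ell_r(\xi)=f_r(x)$ for all $r$. The SDR is *tight* at $r$ if $\inf_{\mathcal K}\ell_r=\min f_r$.

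The dependence of $\ell_r$ on $r$ is arbitrary. The definition covers the relaxation of [2], with any finite set of additional variables and valid semidefinite constraints that do not involve $r$.

It also covers every order of (3), and thus the values of SLCP and SLNN. To see this, append an independent positive semidefinite variable standing for $(x,u)(x,u)^T$, and use it to express the last term of (2). That term has minimum zero, so the value is unchanged.

## III. Source Localization in 2D: An Exact Relaxation

**Theorem 1.** *For every $m$ and $\Lambda$ there is an order $k$ such that (3) is tight for every planar instance with $m$ anchors and dynamic range at most $\Lambda$. For every optimal $L$, the point $\hat x$ lies in the convex hull of the ML estimates. In particular, it is the ML estimate whenever that is unique.*

We identify $\mathbb R^2$ with $\mathbb C$ and $u_i$ with $\theta_i\in\mathbb T$, so that $Q$ is a trigonometric polynomial. Choose the unit of length so that $\sum_ip_i=1$. The data then lie in the compact set
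$$\mathcal D=\Big\{(p,a):\ \sum_ip_i=1,\quad p_i\ge\frac1{m\Lambda},\quad |a_i|\le\Lambda+1\Big\}.$$
In this section $g$ and $Q$ are considered for all $(p,a)\in\mathcal D$, without requiring that the anchors be centered.

### A. Geometry of the Cost Function

The first lemma is what distinguishes the plane from higher dimensions.

**Lemma 1.** *At every local minimizer of $g$ we have $\Delta g>0$. At every global minimizer of $Q$ on $\mathbb T^m$, the Hessian of $Q$ has a kernel of dimension at most one.*

*Proof.* Let $x$ be a local minimizer and $d_i=|x-a_i|>0$. For $0<t<d_i$, Parseval's identity applied to $(1+te^{j\phi}/d_i)^{1/2}$ gives
$$\frac1{2\pi}\int_0^{2\pi}|x+te^{j\phi}-a_i|\,d\phi=d_i\sum_{l\ge0}\binom{1/2}{l}^2\Big(\frac t{d_i}\Big)^{2l}>d_i+\frac{t^2}{4d_i}.$$
The mean of $g-g(x)$ over a small circle about $x$ is therefore strictly less than $t^2(1-\frac12\sum_ip_i/d_i)$. That mean is nonnegative, so $\Delta g(x)=4-2\sum_ip_i/d_i>0$.

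Now consider the Hessian of $F$ at a global minimizer, in the coordinates $x$ and $\arg\theta_i$. Its diagonal blocks $2\mathbf I_2$ and $\mathrm{diag}(2p_id_i)$ are invertible. Their Schur complements are the Hessians of $Q$ and $g$, whose kernels thus have equal dimension. The Hessian of $g$ is a nonzero $2\times2$ matrix. ∎

Pun and So [13] gave a sufficient condition on the noise for the critical points to be isolated. In the plane no such condition is needed.

**Lemma 2.** *If some $a_i\ne0$, then $g$ has finitely many stationary points.*

*Proof.* Merge coincident anchors by adding their weights. The stationary set is semialgebraic, so if it is infinite it contains an analytic semialgebraic arc avoiding the anchors. On that arc put $z=x$, $w=\bar x$ and $\theta_i=(x-a_i)/|x-a_i|$. Then
$$\theta_i^2=\frac{z-a_i}{w-\bar a_i},\qquad z=\sum_ip_i\theta_i,\qquad w=\sum_i\frac{p_i}{\theta_i}. \tag{4}$$
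These functions generate an algebraic function field in one variable. We may thus regard them as meromorphic functions on a compact connected Riemann surface, with $z,w$ nonconstant.

Consider a pole of $z$. If $w\ne\bar a_i$ there, then $\theta_i=O(|z|^{1/2})$. By the second equation in (4), we must have $w=\bar a_i$ for some index, necessarily unique, and then $p_i\theta_i/z\to1$. By the first equation every other $\theta_l$ also has a pole. The third equation now gives $w=0$.

Hence $a_i=0$. Label this anchor $a_1$. At every pole of $z$ we obtain $zw=z^2/\theta_1^2=p_1^2$. By symmetry the same holds at every pole of $w$. So $zw$ has no poles, and it equals $p_1^2$ identically.

Let $l\ne1$, and take a point where $w=\bar a_l$. There $z$ is finite, and so is each $\theta_i$ with $i\ne l$. Then $\theta_l$ is finite too, which forces $z=a_l$. Thus $|a_l|=p_1$.

On the original arc $|x|=p_1$, so $p_1\theta_1=x$ and $\sum_{l\ne1}p_l\theta_l=0$. But $\langle\theta_l,x\rangle>0$ for each $l\ne1$, since $a_l$ and $x$ are distinct points of one circle about the origin. Therefore $a_1=0$ is the only anchor, a contradiction. ∎

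### B. Certificates of Bounded Order

These two properties yield SOS certificates whose order stays bounded under perturbation of the data.

**Lemma 3.** *Let $H_\nu\ge0$ be trigonometric polynomials of bounded degree on $\mathbb T^m$ that converge to $H$. Suppose that the zero set of $H$ is finite and nonempty, and that at each zero the Hessian has a kernel of dimension at most one. Then a subsequence of $(H_\nu)$ consists of SOS of bounded order.*

For a single polynomial, statements of this kind follow from Scheiderer's local–global principle [14]. What we need is the uniform bound, and Appendix A gives a direct proof.

Lemma 2 leaves out $a=0$. This is the far-field limit, in which the array shrinks to a point and the minimizers form a circle. It is covered by the next lemma, also proved in Appendix A.

**Lemma 4.** *Let $(p^\nu,a^\nu)\in\mathcal D$ converge to $(p^0,0)$. Then, along a subsequence, the corresponding polynomials $Q-Q^*$ are SOS of bounded order.*

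*Proof of Theorem 1.* Let $k(p,a)$ be the least order of an SOS representation of $Q-Q^*$, or $\infty$ if there is none. If this function is not bounded on $\mathcal D$, there is a convergent sequence with $k(p^\nu,a^\nu)\ge\nu$. A limit with $a\ne0$ contradicts Lemmas 1–3, and a limit with $a=0$ contradicts Lemma 4. So one order $k$ is tight on all of $\mathcal D$.

Let $L$ be optimal for an instance of dynamic range at most $\Lambda$, so that $|a_i|\le\Lambda$. For a unit vector $v$ and $0<t\le1$, replace every $a_i$ by $a_i+tv$. The data remain in $\mathcal D$, and $Q$ becomes $Q_t=Q+2t\langle v,\sum_ip_iu_i\rangle$. If $u^t$ minimizes $Q_t$, tightness gives
$$Q^*+2t\langle v,\hat x\rangle=L(Q_t)\ge Q_t(u^t)\ge Q^*+2t\Big\langle v,\sum_ip_iu_i^t\Big\rangle .$$
As $t\to0$, the points $u^t$ accumulate at a minimizer of $Q$. Hence for every $v$ some ML estimate $x^*$ satisfies $\langle v,\hat x\rangle\ge\langle v,x^*\rangle$. By separation, $\hat x$ lies in their convex hull. ∎

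## IV. Source Localization in Higher Dimensions: No Exact Relaxation

Some condition on the anchors is necessary, because order one is always tight when they lie in a hyperplane (Section V). We use a discrete minimum principle.

**Definition 2.** The centered anchors are *well spread* if every nonzero harmonic polynomial $Y$ of degree at most six with $Y(0)=0$ is negative at some anchor.

**Theorem 2.** *Let $n\ge3$ and let the anchors be well spread. There is a number $\Lambda$, depending only on the anchors, such that every SDR fails to be tight at some positive range vector of dynamic range at most $\Lambda$.*

*If $\ell_r$ is continuous in $r$, the SDR fails on a nonempty open set. It then fails with positive probability for every source position and every positive Gaussian noise variance.*

### A. Well-Spread Anchors

**Property 1.** *Being well spread is an open condition, and it holds for an explicit array of 91 anchors in $\mathbb R^3$. For independent uniform anchors in a cube, it holds with probability tending to one as $m\to\infty$.*

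*Proof.* Openness follows from compactness of the set of normalized polynomials $Y$.

For the example, take the points of the unit sphere at the 7 Gauss–Legendre heights and 13 equally spaced longitudes. Their centroid is zero, and they carry a positive quadrature rule that is exact up to degree 12. The rule gives $Y$ mean zero and $Y^2$ a positive mean, so $Y$ is negative at a node.

For the last claim, center the cube at the origin. By the minimum principle each $Y$ is negative on some closed ball inside the cube. By compactness, a finite list of balls serves for all $Y$. With probability tending to one, each of these balls contains an anchor after centering. ∎

### B. Cost Functions with a Prescribed Shape

For a distant source, the cost is nearly constant on a sphere. The next lemma shows that the ranges can shape the remaining variation freely up to degree six, while keeping global control of the cost. It is proved in Appendix B.

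**Lemma 5.** *Let $n\ge3$ and let the anchors be well spread. Let $q$ be a polynomial of degree six on $\mathbb R^{n-1}$ with $q(y)\ge\eta\|y\|^6$ for some $\eta>0$. There is a compact set $\mathcal R\subset(0,\infty)^m$ with the following property.*

*For every nonzero polynomial $Z$ on $\mathbb R^n$, there are $c_0>0$ and analytic maps $r(\varepsilon)\in\mathcal R$, $\gamma(\varepsilon)\in\mathbb R$ and $x(\varepsilon,y)\in\mathbb R^n$, defined near the origin, such that $Z(x(0,0))\ne0$ and, uniformly for small $\varepsilon>0$,*
$$f_{r(\varepsilon)}\ge\gamma(\varepsilon)\quad\text{on }\mathbb R^n, \tag{5}$$
$$f_{r(\varepsilon)}(x(\varepsilon,y))-\gamma(\varepsilon)=c_0\,\varepsilon^6q(y/\varepsilon)+O(\|y\|^7). \tag{6}$$

The passage from this lemma to Theorem 2 uses Scheiderer's rescaling obstruction [10], in the elementary form given by Fawzi [15].

*Proof of Theorem 2.* Take
$$q(y)=y_1^4y_2^2+y_1^2y_2^4-3y_1^2y_2^2+1+\eta\|y\|^6 .$$
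For $\eta=0$ this is Motzkin's polynomial, which is nonnegative and not an SOS. The cone of SOS of order three is closed, so we can fix $\eta>0$ for which $q$ is not an SOS. Let $\mathcal R$ be given by Lemma 5, and let $\Lambda$ bound the dynamic range on $\mathcal R$.

Suppose that an SDR is tight on $\mathcal R$. The conditions $\ell_r(\xi)=f_r(x)$ are linear equations in $1$, $\xi$, $\|x\|^2$ and the $\|x-a_i\|$. Finitely many of them imply the rest, so there is a semialgebraic choice $\xi(x)\in\mathcal K$ that satisfies them all.

Restricting to the affine hull of $\mathcal K$ and removing the common kernel, we may assume that $\mathbf M(\xi)\succ0$ for some $\xi$. By tightness and (5), the function $\ell_{r(\varepsilon)}-\gamma(\varepsilon)$ is nonnegative on $\mathcal K$. Semidefinite duality gives $\mathbf B\succeq0$ and $b\ge0$, depending on $\varepsilon$, with
$$f_{r(\varepsilon)}(x)-\gamma(\varepsilon)=b+\big\|\mathbf B^{1/2}\mathbf M(\xi(x))^{1/2}\big\|_F^2=\sum_lh_{\varepsilon,l}(x)^2. \tag{7}$$
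The number of terms is fixed. All $h_{\varepsilon,l}$ lie in the finite-dimensional space $\mathcal V$ spanned by $1$ and the entries of $\mathbf M(\xi(x))^{1/2}$.

The space $\mathcal V$ depends only on the SDR. Its elements are semialgebraic, hence smooth outside the zero set of one nonzero polynomial $Z$. We use this $Z$ in Lemma 5.

Evaluation at a suitable finite set of points is injective on $\mathcal V$, and the left side of (7) is bounded on that set. So the $h_{\varepsilon,l}$ remain bounded in $\mathcal V$, and the functions $y\mapsto h_{\varepsilon,l}(x(\varepsilon,y))$ have uniformly bounded fourth derivatives near zero. Taylor's theorem gives polynomials $P_{\varepsilon,l}$ of degree at most three with
$$\varepsilon^{-3}h_{\varepsilon,l}(x(\varepsilon,\varepsilon y))=P_{\varepsilon,l}(y)+O(\varepsilon),\qquad\|y\|\le1 .$$
By (6) and (7), the squares of the left sides add up to $c_0q(y)+O(\varepsilon)$. The $P_{\varepsilon,l}$ are therefore bounded, and a convergent subsequence expresses $q$ as an SOS. This is a contradiction.

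If $\ell_r$ is continuous in $r$, then $\inf_{\mathcal K}\ell_r$ is upper semicontinuous, while $\min f_r$ is continuous. The set where the first is strictly smaller is open. ∎

In Theorem 2 the offending ranges may depend on the relaxation. From dimension four on, one instance defeats the whole hierarchy.

**Corollary 1.** *For $n\ge4$ and well-spread anchors, there are positive ranges for which no order of (3) is tight.*

*Proof.* Use the form $q=y_1^4y_2^2+y_1^2y_2^4-3y_1^2y_2^2y_3^2+y_3^6+\eta\|y\|^6$, which is not an SOS for small $\eta>0$. Take $Z$ vanishing at the anchors, and set $\varepsilon=0$. By continuity and homogeneity, (5) holds and the right side of (6) is $c_0q(y)+O(\|y\|^7)$.

Integration against the uniform measure is strictly feasible in (3). Tightness would thus make $Q-Q^*$ an SOS. By (2), $f_{r(0)}-\gamma(0)$ would then be a sum of squares of functions analytic near $x(0,0)$. Taking lowest-order terms in $y$ would make $q$ an SOS. ∎

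## V. Tightness at Low Noise

The obstruction of Section IV does not occur at low noise, although order one is already insufficient there. Let $x^*$ be an ML estimate with bearings $u_i^*$ and distances $d_i=\|x^*-a_i\|$. Let $\varsigma$ be the least eigenvalue of the covariance matrix of the $m$ equally weighted points $b_i=r_iu_i^*$.

**Theorem 3.** *In any dimension $n\ge2$:*

1. *Order one is tight if and only if $\sum_ir_i/d_i\le m$.*
2. *Order two is tight if $\varsigma>0$ and $\max_i(1-d_i/r_i)\le\varsigma/(\varsigma+4r_{\max}^2)$.*

*Suppose that the anchors lie in no hyperplane and the true source is not an anchor. As the noise variance tends to zero, the probability of tightness tends to $1/2$ at order one and to $1$ at order two.*

*Proof.* Put $z_i=r_i(u_i-u_i^*)$ and $z_0=\frac1m\sum_iz_i$, and let $V=\sum_i\|z_i-z_0\|^2$. Evaluating (2) at $x^*$ gives
$$m(Q-Q^*)=\sum_i\frac{d_i}{r_i}\|z_i\|^2-m\|z_0\|^2=V-\sum_i\Big(1-\frac{d_i}{r_i}\Big)\|z_i\|^2. \tag{8}$$

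Let $S=\sum_ir_i/d_i$. If $S\le m$, this quadratic form in the $z_i$ is positive semidefinite by the Cauchy–Schwarz inequality. If $S>m$, fix a unit vector $v$ and let $L$ average over the two points
$$u_i=(1-t^2/d_i^2)^{1/2}u_i^*\pm tv/d_i,$$
with a common sign. Then $L(\|u_i\|^2)=1$, so $L$ is feasible at order one. It gives (8) the value $t^2S(1-S/m)+O(t^4)$, which is negative for small $t$. This proves 1.

For 2, write $A\preceq B$ when $B-A$ is an SOS of order two. The constraint $\|b_i+z_i\|=\|b_i\|$ gives
$$2\langle b_i,z_0\rangle+\|z_0\|^2=\langle z_0-z_i,v_i\rangle,\qquad v_i=2b_i+z_i+z_0 .$$
The vector $v_i$ is a combination of unit vectors whose coefficients have total absolute value at most $4r_{\max}$. Hence $16r_{\max}^2-\|v_i\|^2$ is an SOS of order one. Centering the left sides over $i$ and using Lagrange's identity on the right, we get
$$4m\varsigma\|z_0\|^2\preceq\sum_i\langle z_0-z_i,v_i\rangle^2\preceq16r_{\max}^2V .$$
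Thus $\sum_i\|z_i\|^2=V+m\|z_0\|^2\preceq(1+4r_{\max}^2/\varsigma)V$, and 2 follows from (8).

Finally, let $r=d^0+\sigma w$, where $d^0$ holds the true distances and $w$ is standard Gaussian. At $\sigma=0$ the true source $x^0$ is the unique minimizer, it is nondegenerate, and $\varsigma>0$. So the condition in 2 holds with probability tending to one.

Linearizing the stationarity equation gives $r-d=\sigma\boldsymbol\Pi w+o(\sigma)$ in probability, where $\boldsymbol\Pi$ projects onto the orthogonal complement of the column space of the true bearing matrix. Hence $(S-m)/\sigma$ converges to a centered Gaussian. Its variance vanishes only if $(1/d_i^0)_i$ lies in that column space. That would mean $\langle x^0-a_i,v\rangle=1$ for some $v$ and all $i$, placing the anchors in a hyperplane. ∎

If the anchors do lie in a hyperplane, the first- and second-order optimality conditions in the normal direction give $S\le m$, so order one is always tight. The tightness rates above one half reported in [1] use an eigenvalue-ratio threshold, which also counts nearly tight runs.

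## VI. Conclusion

Within any bounded dynamic range, ML localization in the plane is solved exactly by one semidefinite program whose feasible set is independent of the data. For well-spread anchors in space, no such program exists. The extension of convex relaxations from 2D to 3D therefore meets a limit that larger relaxations cannot remove.

The proof of Theorem 1 gives no explicit bound on the order, and it leaves open whether the dependence on $\Lambda$ is necessary. Theorem 2 concerns exact solution with a feasible set that does not depend on the ranges, and it does not preclude accurate approximation. Its hypothesis requires at least 49 anchors in 3D. The smallest number of anchors for which its conclusion holds remains to be determined.

## Appendix A: Proofs of Lemmas 3 and 4

### Division of Fourier series

For $h=\sum_{\omega\in\mathbb Z^m}\hat h(\omega)\theta^\omega$, put
$$\|h\|_{[t]}=\sum_\omega|\hat h(\omega)|(1+\|\omega\|_1)^t .$$
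These norms are submultiplicative, and each is bounded by a multiple of a $C^s$ norm with $s$ large. Let $\mathcal E_D$ be the compact set of functions $\prod_{l=1}^D|\theta-\zeta_l|^2$ of one variable, with $\zeta_l\in\mathbb T$.

Fix $e_1,\dots,e_m\in\mathcal E_D$, regard $e_i$ as a function of $\theta_i$, and put $t=2Dm$. We claim that there are linear maps $R,S_1,\dots,S_m$ with
$$h=Rh+\sum_ie_iS_ih,\qquad \|Rh\|_{[t]}+\sum_i\|S_ih\|_{[0]}\le C\|h\|_{[t]}, \tag{9}$$
where $Rh$ has exponents in $\{0,\dots,2D-1\}^m$ and $C$ depends only on $D$ and $m$.

On $\mathbb T$ we have $|\theta-\zeta|^2=-(\theta-\zeta)^2/(\theta\zeta)$. So $e_i$ is a unimodular monomial times $2D$ linear factors $\theta_i-\zeta$. For an integer $\omega$, the quotient $(\theta^\omega-\zeta^\omega)/(\theta-\zeta)$ has $|\omega|$ terms, with unimodular coefficients and exponents of modulus at most $|\omega|$. Division by one factor thus costs one unit in the index of the norm. Dividing by all the factors, one variable at a time, proves (9).

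For a trigonometric polynomial $h$, the remainder $Rh$ is its unique representative with the stated exponents modulo the ideal $(e_1,\dots,e_m)$. Each $S_ih$ is then a trigonometric polynomial, of degree bounded in terms of $\deg h$, $D$ and $m$. The ideal is invariant under conjugation. By density and continuity, $\ker R$ is an ideal in the algebra of functions with $\|h\|_{[t]}<\infty$, and
$$R(\operatorname{Re}Rh)=Rh\quad\text{for real }h. \tag{10}$$

### Proof of Lemma 3

All constants below are independent of $\nu$, which is taken large.

*Step 1: smooth squares.* Near a zero of $H$, choose centered angle coordinates $(s,y)\in\mathbb R\times\mathbb R^{m-1}$ with $\partial_y^2H\succ0$. The equation $\partial_yH_\nu=0$ has a solution $y=y_\nu(s)$, holomorphic on a fixed complex disc and convergent as $\nu\to\infty$. On a fixed real neighborhood, Taylor's formula gives
$$H_\nu=(y-y_\nu(s))^T\mathbf A_\nu(s,y)(y-y_\nu(s))+\mu_\nu(s).$$
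Here $\mathbf A_\nu$ converges smoothly to a positive definite matrix function, and $\mu_\nu(s)=H_\nu(s,y_\nu(s))\ge0$.

The limit of $\mu_\nu$ has an isolated zero at the origin, of some even order $2d$. By Hurwitz's theorem, $\mu_\nu$ has exactly $2d$ zeros in a small disc, and they tend to zero. The nonreal ones come in conjugate pairs, and the real ones have even multiplicity. Hence
$$H_\nu=\big\|\mathbf A_\nu^{1/2}(y-y_\nu(s))\big\|^2+U_\nu(s)\Big|\prod_{l=1}^d(s-\sigma_{\nu,l})\Big|^2, \tag{11}$$
where $U_\nu$ converges smoothly to a positive function.

Away from the zeros of $H$, the functions $\sqrt{H_\nu}$ converge smoothly. Now use a fixed smooth partition of unity of the form $\sum\chi^2=1$. It expresses $H_\nu$ as a sum of a fixed number of squares of real functions that are bounded in every $C^s(\mathbb T^m)$.

*Step 2: a polynomial lower bound.* List the points $(\operatorname{Re}\sigma_{\nu,l},\,y_\nu(\operatorname{Re}\sigma_{\nu,l}))$ arising from all zeros of $H$. This gives a list $\mathcal Z_\nu$ of points of $\mathbb T^m$, of fixed length $d_0$. By (11),
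$$H_\nu(\theta)\ge c\operatorname{dist}(\theta,\mathcal Z_\nu)^{2d_0}\quad\text{on }\mathbb T^m .$$
Put $e_i=\prod_{\zeta\in\mathcal Z_\nu}|\theta_i-\zeta_i|^{2d_0}$, which lies in $\mathcal E_D$ with $D=d_0^2$. Each $e_i$ is at most $C\operatorname{dist}(\theta,\mathcal Z_\nu)^{2d_0}$. So $H_\nu\ge2\kappa\sum_ie_i$ for a fixed $\kappa>0$.

Along a subsequence, the nonnegative polynomials $H_\nu-\kappa\sum_ie_i$ converge to a function between $H/2$ and $H$. That function has the same zeros and Hessian kernels as $H$. Step 1 therefore applies to this sequence and gives
$$H_\nu=\kappa\sum_ie_i+\sum_lh_l^2,$$
with a fixed number of real functions $h_l$ satisfying $\|h_l\|_{[t+1]}\le C$.

*Step 3: polynomial squares.* Let $h_l'$ be the Fourier truncation of $h_l$ at degree $K$, and put
$$\tilde h_l=h_l'+\operatorname{Re}R(h_l-h_l').$$
By (9) and (10), $\|h_l-\tilde h_l\|_{[t]}\le C/K$ and $R(h_l-\tilde h_l)=0$. Consider
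$$E=\sum_l(h_l^2-\tilde h_l^2)=H_\nu-\kappa\sum_ie_i-\sum_l\tilde h_l^2 .$$
The first expression shows that $RE=0$ and $\|E\|_{[t]}\le C/K$. The second shows that $E$ is a real trigonometric polynomial.

Thus $E=\sum_ie_iE_i$, where $E_i=\operatorname{Re}S_iE$. Fix $K$, independently of $\nu$, so large that $\|E_i\|_{[0]}\le\kappa$. Writing $E_i=\sum_\omega\operatorname{Re}(\alpha_\omega\theta^\omega)$ with its nonzero Fourier coefficients $\alpha_\omega$, we have
$$\kappa+E_i=\Big(\kappa-\sum_\omega|\alpha_\omega|\Big)+\sum_\omega\frac{|\alpha_\omega|}2\Big|1+\frac{\alpha_\omega}{|\alpha_\omega|}\theta^\omega\Big|^2 .$$
Each $e_i$ is also a squared modulus. Therefore $H_\nu=\sum_l\tilde h_l^2+\sum_ie_i(\kappa+E_i)$ is an SOS of bounded order. ∎

### Proof of Lemma 4

We use the matrix Fejér–Riesz theorem [16]: a Hermitian matrix trigonometric polynomial of degree $d$ in one variable that is positive semidefinite on $\mathbb T$ equals $\mathbf B^H\mathbf B$, for a matrix polynomial $\mathbf B$ of degree at most $d$.

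*Step 1: fixing one bearing.* For $\theta_1\in\mathbb T$ and unconstrained $\theta_2,\dots,\theta_m\in\mathbb C$, consider the Lagrangian
$$\mathcal L=Q+\sum_{i\ge2}\lambda_i(|\theta_i|^2-1).$$
Put $p'=(p_2,\dots,p_m)^T$, $\mathbf G=\mathrm{diag}(\lambda)-p'p'^T$ and $\alpha=\bar\theta_1a$. When $\mathbf G\succ0$, the minimum of $\mathcal L$ over $\theta_2,\dots,\theta_m$ is
$$\psi(\lambda;p,\alpha)=2p_1\operatorname{Re}\alpha_1-p_1^2-\sum_{i\ge2}\lambda_i-b^H\mathbf G^{-1}b,\qquad b_i=p_i(\alpha_i-p_1).$$
Moreover, $\partial\psi/\partial\lambda_i=|\theta_i|^2-1$ at the minimizer.

At $\alpha=0$ and $\lambda=p'$, we have $\mathbf G\succ0$ because $\sum_{i\ge2}p_i<1$. The minimizer is then $\theta_i=\theta_1$, so $\nabla_\lambda\psi=0$ and $\nabla_\lambda^2\psi=-2\mathbf G^{-1}$.

The implicit function theorem gives a real analytic solution $\lambda^*(p,\alpha)$ of $\nabla_\lambda\psi=0$ near $(p^0,0)$. The corresponding minimizer has unimodular entries. Consequently
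$$\mu(\theta_1):=\psi(\lambda^*;p,\bar\theta_1a)=\min_{\theta_2,\dots,\theta_m\in\mathbb T}Q .$$

*Step 2: a lower bound on $\mu-Q^*$.* The function $\delta(p,a)=\max_{\theta_1}\min_{\theta_2,\dots,\theta_m}Q-Q^*$, with all variables on $\mathbb T$, is continuous and semialgebraic on $\mathcal D$. By Lemma 2 it vanishes only when $a=0$. The Łojasiewicz inequality [11, Cor. 2.6.7] gives an integer $N$ with $\delta\ge c\|a\|^N$ on $\mathcal D$.

Expand $\mu$ and $\lambda^*$ to degree $N$ in $(\alpha,\bar\alpha)=(a/\theta_1,\bar a\theta_1)$. Each becomes a Laurent polynomial in $\theta_1$ of degree at most $N$, real on $\mathbb T$, plus a holomorphic remainder that is $O(\|a\|^{N+1})$ on $\frac12\le|\theta_1|\le2$.

Suppose that $a^\nu\ne0$ for all large $\nu$. The function $(\mu-Q^*)/\delta$ has minimum zero and maximum one on $\mathbb T$. It is within $O(\|a\|)$ of a Laurent polynomial of degree at most $N$. Along a subsequence, it therefore converges on the annulus to a nonzero Laurent polynomial.

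By Hurwitz's theorem it is bounded below on $\mathbb T$ by $c\prod_{l=1}^D|\theta_1-z_l|$, where the $z_l$ are its zeros near $\mathbb T$ and $D$ is fixed. With $\zeta_l=z_l/|z_l|$ we have $|\theta_1-z_l|\ge\frac14|\theta_1-\zeta_l|^2$. Hence, for some $e\in\mathcal E_D$ depending on $\nu$,
$$\mu-Q^*\ge c\|a\|^Ne. \tag{12}$$

*Step 3: polynomial multipliers.* Let $T$ be the Laurent polynomial in the expansion of $\lambda^*$. Apply (9) in one variable, with this $e$, and set
$$\tilde\lambda=T+\operatorname{Re}R(\lambda^*-T).$$
This is a real trigonometric polynomial of bounded degree. Cauchy's estimates and (9) give $\|\lambda^*-\tilde\lambda\|\le C\|a\|^{N+1}e$ pointwise on $\mathbb T$. Since $\lambda^*$ is a stationary point of $\psi$, inequality (12) yields, for large $\nu$,
$$\psi(\tilde\lambda)-Q^*\ge c\|a\|^Ne-C\|a\|^{2N+2}e^2\ge0 .$$
If instead $a^\nu=0$ along a subsequence, then $\tilde\lambda=p'$ gives the same conclusion directly.

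With the multipliers $\tilde\lambda(\theta_1)$, the function $\mathcal L-Q^*$ is thus a positive semidefinite Hermitian form in $(1,\theta_2,\dots,\theta_m)$. Its coefficients are trigonometric polynomials in $\theta_1$ of bounded degree. On $\mathbb T^m$ we obtain
$$Q-Q^*=\big\|\mathbf B(\theta_1)(1,\theta_2,\dots,\theta_m)^T\big\|^2,$$
with $\mathbf B$ of bounded degree. ∎

## Appendix B: Proof of Lemma 5

Let $\mathcal H$ be the space of harmonic polynomials of degree at most six that vanish at the origin. Definition 2 says that the origin is interior to the convex hull of the evaluation functionals at the anchors, in the dual space $\mathcal H^*$. So there are weights $\beta_i^0>0$, with sum one, such that $\sum_i\beta_i^0Y(a_i)=0$ for all $Y\in\mathcal H$. Moreover, the map
$$\beta\mapsto\Big(Y\mapsto\sum_i\beta_iY(a_i)\Big) \tag{13}$$
is onto $\mathcal H^*$. Since $\beta^0$ is in its kernel, it remains onto on the hyperplane $\sum_i\beta_i=1$. We keep $\beta$ in this hyperplane and close to $\beta^0$.

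*Step 1: eliminating the radius.* For small $s>0$, take $r=m\beta/s$. Write $x=\rho u/s$ with $\|u\|=1$, and put $v=su$. By (1), $f_r(x)$ is a constant plus $ms^{-2}\Phi$, where
$$\Phi(\rho,v,\beta)=\rho^2-2\sum_i\beta_i\big(\rho^2-2\rho\langle a_i,v\rangle+\|a_i\|^2\|v\|^2\big)^{1/2}.$$
This differs from $\rho^2-2\rho$ by $O(\|v\|)$, uniformly in $\rho\ge0$, and it is strictly convex near $\rho=1$. For small $v$ it therefore has a unique global minimizer $\rho(v,\beta)$, which is analytic and close to one. Expand the minimum as
$$\Psi(v,\beta)=-1+\sum_{k\ge1}\Psi_k(v,\beta),$$
with $\Psi_k$ a homogeneous polynomial of degree $k$ in $v$.

*Step 2: controlling six harmonics.* Let $\pi_k$ be the projection onto spherical harmonics of degree $k$. It annihilates polynomials of lower degree. It annihilates a form of degree $k$ exactly when that form is divisible by $\|v\|^2$.

Put $M_k=\sum_i\beta_i\langle a_i,v\rangle^k$. For a harmonic form $Y$ of degree $k$,
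$$Y(\partial)M_k=k!\sum_i\beta_iY(a_i).$$
This pairing vanishes on multiples of $\|v\|^2$ and is nondegenerate on harmonic forms. So $\beta\mapsto(\pi_kM_k)_{k=1}^6$ is the map (13), up to a linear isomorphism. In particular, $M_1,\dots,M_6$ are divisible by $\|v\|^2$ at $\beta^0$.

As power series modulo $\|v\|^2$,
$$\Phi\equiv\rho^2-2\rho+\sum_{k\ge1}\kappa_k\rho^{1-k}M_k,\qquad\kappa_k=-2(-2)^k\binom{1/2}k\ne0 .$$
Solving for the critical value in $\rho$ shows that $\Psi_k\equiv\kappa_kM_k$ plus a linear combination of products of at least two of $M_1,\dots,M_{k-1}$. For $k\le6$, each such product and its first derivatives in $\beta$ are divisible by $\|v\|^2$ at $\beta^0$. Hence $\beta\mapsto(\pi_k\Psi_k)_{k=1}^6$ vanishes at $\beta^0$ and has a surjective differential there.

The functions $\Gamma_k(s,\beta)=s^{-k}\pi_k[\Psi(s\,\cdot,\beta)]$ extend analytically to $s=0$, where they equal $\pi_k\Psi_k$. Let $P$ be a small polynomial of degree at most six on the sphere. The implicit function theorem gives an analytic $\beta(s,P)$ with
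$$\Gamma_k(s,\beta(s,P))=s^{6-k}\pi_kP,\qquad k=1,\dots,6 .$$
The terms of order at most $s^6$ in $\Psi(su,\beta)$ contain no harmonics of degree above six. Therefore
$$\Psi(su,\beta(s,P))=\psi_0(s,P)+s^6\big[P(u)+sE(s,P,u)\big], \tag{14}$$
with $\psi_0$ and $E$ analytic for small $(s,P)$ and all unit vectors $u$.

*Step 3: prescribing the Taylor polynomial.* Choose a unit vector $u_0$ such that $Z$ does not vanish identically on the line $\mathbb Ru_0$. Let $y$ be the projection of $u$ onto $u_0^\perp$, in orthonormal coordinates. It provides a chart $u=u(y)$ near $u_0$.

For a smooth function on the sphere, let $\mathcal J$ denote its Taylor polynomial of degree six in this chart. Being a polynomial in $y$, it is defined on the whole sphere. Put
$$q_\varepsilon(y)=\varepsilon^6q(y/\varepsilon),\qquad W(u)=\|u-u_0\|^8=16(1-\langle u,u_0\rangle)^4 .$$
Then $q_\varepsilon$ is polynomial in $\varepsilon$ and satisfies $q_\varepsilon\ge\eta\|y\|^6$. It follows that
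$$q_\varepsilon+W\ge c\|u-u_0\|^6\quad\text{on the whole sphere}. \tag{15}$$

Fix $\tau>0$ so small that the polynomials $\tau(q_\varepsilon+W)$, for $|\varepsilon|\le1$, lie well inside the domain of (14). For $|s|\le s_0$, with $s_0$ small, the equation
$$P=\tau(q_\varepsilon+W)-s\,\mathcal JE(s,P,\cdot)$$
is a contraction in $P$. It has a solution $P(s,\varepsilon)$ that is analytic in both arguments. For this solution the bracket in (14) equals
$$\tau(q_\varepsilon+W)+s(E-\mathcal JE). \tag{16}$$

We have $|E-\mathcal JE|\le C\|u-u_0\|^7$ on the sphere. By (15), after decreasing $s_0$, expression (16) is nonnegative everywhere. Near $u_0$ it equals $\tau q_\varepsilon(y)+O(\|y\|^7)$. Since orthonormal frames form a compact set, $\tau$ and $s_0$ can be chosen independently of the frame, and hence of $Z$.

*Step 4: choosing the scale.* With $\beta=\beta(s,P(s,\varepsilon))$, define
$$r(\varepsilon)=\frac{m\beta}s,\qquad x(\varepsilon,y)=\frac{\rho(su(y),\beta)}s\,u(y),$$
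$$\gamma(\varepsilon)=\sum_i\big(\|a_i\|^2+r_i(\varepsilon)^2\big)+\frac m{s^2}\,\psi_0(s,P(s,\varepsilon)).$$
Steps 1 and 3 give (5) and (6), with $c_0=ms^4\tau$.

The point $x(0,0)$ lies on the line $\mathbb Ru_0$. It depends analytically on $s\in(0,s_0]$ and is unbounded as $s\to0$, so it is not constant on $[s_0/2,s_0]$. Since $Z$ has finitely many zeros on that line, some $s$ in this interval gives $Z(x(0,0))\ne0$.

All the ranges used have the form $m\beta/s$, with $s\in[s_0/2,s_0]$ and $\beta$ in a fixed compact neighborhood of $\beta^0$ consisting of positive vectors. These form the required set $\mathcal R$. ∎
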